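# Nearly Maximally Predictive Sensors and the Cost of Keeping Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** When features may be arbitrary functions of the past, the dimensions of the mixed states govern the memory needed to predict a hidden Markov process. A finite-state Markov sensor in continuous time must also keep time. We determine what this costs for finite hidden Markov event processes that satisfy two positivity conditions and whose hidden states have linearly independent futures. We find the least coding cost up to an additive constant. We find the least number of states up to a logarithmic factor, and up to a constant factor for non-Poisson sources whose silent transitions are irreducible. The direction in which the mixed state drifts counts twice. For almost every $n$-state source, predictive distortion $d$ takes of order $d^{-n/2}$ sensor states, against $d^{-(n-1)/2}$ unconstrained features. When the mean Fisher speed $V$ of the mixed state is positive, the least rate of sensor transitions at excess log-loss $\Delta$ is asymptotically $V^2/2\Delta$.

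---

A receptor or a chemical circuit that anticipates its input has finitely many configurations, and it moves among them at random times. How many does it need in order to predict almost as well as the entire past allows?

Marzen and Crutchfield [1] posed this question for abstract features of a discrete-time hidden Markov process. By coarse-graining Blackwell's mixed states [2], they bounded the number of features and their coding cost from above, in terms of box-counting and information dimensions. Jurgens and Crutchfield developed the latter into a complexity measure [3]. Feng and Meng recently treated recursively updated memories and proved converses by quantization [4]. In all of this work the device receives one symbol per tick.

In continuous time nothing supplies the ticks. Silence is informative, so the optimal prediction keeps changing between events [5], and a sensor must follow it using exponentially distributed waits. Such sensors have been studied as thermodynamic devices and as molecular filters [6]. The precision of a Markov clock is known to be limited by its number of states [7], its dissipation [8], and its rate of transitions [9]. Those limits concern waiting times, rhythms, and currents. To our knowledge, the optimal resources for predicting a given process have not been determined.

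Here we prove matching upper and lower bounds under hypotheses (H1)–(H3) below. The lower bounds hold for every finite sensor, whatever its wiring and however fast its rates.

***Background.*** The source has $n\ge2$ hidden states and finitely many event symbols $x$. It moves from $i$ to $j$ and emits $x$ at rate $T^x_{ij}$. It moves silently from $i$ to $j\ne i$ at rate $S_{ij}$. The diagonal of $S$ is fixed by $(S+\sum_xT^x)\mathbf 1=0$. The source is stationary. Write $P_i$ for the law of future events given hidden state $i$, and $P_y=\sum_iy_iP_i$. We assume throughout:

- **(H1)** $S$ has a strictly positive right eigenvector.
- **(H2)** Every matrix $T^xe^{S}$ has strictly positive entries.
- **(H3)** $P_1,\dots,P_n$ are linearly independent.

The first two hold, for example, when $S$ is irreducible and every symbol can be emitted from every state. The third makes distinct mixed states predict differently.

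The *mixed state* $Y$ is the distribution of the hidden state given the past. It is a row vector in the simplex $\Sigma$ of dimension $m=n-1$, and $\mu$ denotes its law. Put

$$\lambda_x(y)=yT^x\mathbf 1,\qquad f_x(y)=\frac{yT^x}{\lambda_x(y)},\qquad v(y)=yS-(yS\mathbf 1)\,y .$$

Between events $Y$ follows the flow $\phi_t$ of the velocity field $v$. At rate $\lambda_x(Y)$ it jumps to $f_x(Y)$ [10].

A *sensor* has a finite set of states. It moves spontaneously from $r$ to $s\neq r$ at rate $k_{rs}$. When event $x$ occurs, it moves from $r$ to $s$ with probability $W^x_{rs}$. It does not act on the source, and the two are taken in a joint stationary state. Write $R$ for the sensor's state and $p_r=\Pr(R=r)$.

We use the *predictive distortion* of Ref. [1],

$$d(R)=\mathrm I[\text{Past};\text{Future}\mid R].$$

We also use the *excess log-loss* per unit time. With $Z=\mathbb E[Y\mid R]$, it is

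$$\Delta(R)=\mathbb E\,\kappa(Y,Z),\qquad \kappa(y,z)=\sum_x\Big[\lambda_x(y)\log\frac{\lambda_x(y)}{\lambda_x(z)}-\lambda_x(y)+\lambda_x(z)\Big].$$

For sensors the two agree up to constant factors (Lemma 2).

Logarithms are natural. The constants $c$ and $C$, and those implied by $\asymp$ and $O(\cdot)$, depend only on the source.

***Results.*** For $0<d\le1/2$, let $N(d)$ be the least number of states, and $H^*(d)$ the infimum of $\mathrm H[R]$, over sensors with distortion at most $d$. Set $\epsilon=\sqrt d$. Let $[y]_\epsilon$ be the cube containing $y$ in a grid of side $\epsilon$.

Distortion is comparable to $\mathbb E|Y-Z|^2$ (Lemma 1). Choosing unconstrained features is therefore ordinary quantization of $\mu$ [11], with coding cost $\mathrm H[[Y]_\epsilon]+O(1)$.

A sensor needs more. If it follows a motion of speed $|v|$ by randomly timed steps of length $\delta$, it accumulates variance at rate $|v|\delta$. This suggests that $\delta$ must be as small as $\epsilon^2/|v|$, so that each cube must hold about $|v|/\epsilon$ states. The theorems show that no design avoids this cost. All proofs are in the Supplementary Materials.

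***Coding Cost.***

**Theorem 1.** *Under (H1)–(H3),*

$$H^*(d)=\mathrm H\big[[Y]_\epsilon\big]+\mathbb E\log\Big(1+\frac{|v(Y)|}{\epsilon}\Big)+O(1).$$

*In particular, if the information dimension $\dim_1(Y)$ exists, then*

$$\lim_{d\to0}\frac{H^*(d)}{\log(1/d)}=\frac{\dim_1(Y)+\Pr(v(Y)\ne0)}{2}.$$

The theorem covers fractal mixed states. Take a two-state Markov-modulated Poisson process $(S,T)$ with distinct positive event rates. Label its events by successive symbols of the "mess3" process of Ref. [1], which has matrices $M^x$ and mixed state $Y''$. The source $(S\otimes I,\,T\otimes M^x)$ satisfies (H1)–(H3), and its mixed state is a product of independent factors. If $\dim_1(Y'')=D$, unconstrained features cost asymptotically $\frac{D+1}2\log\frac1d$, while sensors cost $\frac{D+2}2\log\frac1d$.

***Number of States.*** To save states, a sensor should resolve rarely visited regions coarsely. Let the resolution be a positive 1-Lipschitz function $\rho$ on $\Sigma$, and define

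$$\Gamma(d)=\inf\Big\{\int_\Sigma\Big(1+\frac{|v(y)|}{\rho(y)}\Big)\frac{dy}{\rho(y)^{m}}\ :\ \int\rho^2\,d\mu\le d\Big\}.$$

The factor $\rho^{-m}$ counts cubes, and the factor in parentheses counts states per cube.

**Theorem 2.** *Under (H1)–(H3),*

$$\frac{c\,\Gamma(d)}{\log(1/d)}\le N(d)\le C\,\Gamma(d).$$

*If $S$ is irreducible and $Y$ is not almost surely constant, then $N(d)\asymp\Gamma(d)$. In all cases $N(d)\le C\mathcal N_\epsilon/\epsilon$, where $\mathcal N_\epsilon$ counts the grid cubes that meet the support of $\mu$.*

Thus, when $v(Y)\ne0$ almost surely and the dimensions exist, the growth exponent of $N(d)$ lies between $\frac12(\dim_1(Y)+1)$ and $\frac12(\dim_0(Y)+1)$. Here $\dim_0$ is the box-counting dimension. For typical sources the two coincide.

**Corollary.** *For Lebesgue-almost every choice of the rates of an $n$-state source, (H1)–(H3) hold and*

$$N(d)\asymp d^{-n/2},\qquad H^*(d)\sim\frac n2\log\frac1d ,$$

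*whereas the least number of unconstrained features is of order $d^{-(n-1)/2}$. The same holds for a Markov-modulated Poisson process ($S$ irreducible, each $T^x$ diagonal with positive diagonal) whenever, for some $x$, the ratios $T^x_{ii}/T^x_{jj}$ with $i\ne j$ are pairwise distinct.*

For these sources, keeping time costs as much as one more hidden state.

***Resource–Prediction Tradeoff.*** Some tradeoffs can be found with their exact constants. Let $\|\cdot\|_y$ be the Fisher norm of the family $y\mapsto P_y$, and let

$$V=\mathbb E\,\|v(Y)\|_Y$$

be the mean speed at which silence changes the prediction. With $J_{rs}=p_rk_{rs}$, the *activity* and the *entropy production* of the sensor's spontaneous transitions are

$$\mathcal K=\sum_{r\ne s}J_{rs},\qquad \sigma=\sum_{r<s}(J_{rs}-J_{sr})\log\frac{J_{rs}}{J_{sr}} .$$

**Theorem 3.** *Assume (H1)–(H3) and $V>0$. Among sensors with excess log-loss at most $\Delta$, as $\Delta\to0$:*

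*(a) The infimum of the activity is $(1+o(1))\,V^2/2\Delta$.*

*(b) The entropy production is at least $(1-o(1))\,V^2/\Delta$.*

*(c) If $n=2$ and $S$ is irreducible, the least number of states is*

$$\frac{1+o(1)}{2\Delta}\Big(\int_\Sigma\sqrt{j(y)}\,ds\Big)^2 .$$

*Here $ds$ is Fisher arc length, and $j(y)$ is the mean rate at which the flow carries $Y$ through the point $y$.*

***Conclusion.*** For the sources considered, the cost of physical prediction depends both on how the mixed states are distributed and on how they move. The distribution supplies the dimensions of Ref. [1]. Motion adds one more, and it forces the sensor's activity and dissipation to diverge as prediction becomes optimal.

Three things are not settled here. Theorem 2 leaves a logarithmic gap when $S$ is reducible. We have not shown that the constant in Theorem 3(b) is attained. Finally, (H2) excludes sources in which some symbol cannot be emitted from some hidden state.

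## References

1. S. E. Marzen and J. P. Crutchfield, Nearly maximally predictive features and their dimensions, Phys. Rev. E **95**, 051301 (2017).
2. D. Blackwell, The entropy of functions of finite-state Markov chains, Trans. First Prague Conf. Information Theory (1957).
3. A. M. Jurgens and J. P. Crutchfield, Divergent predictive states, arXiv:2102.10487.
4. P. Feng and C. Meng, Recursive memory for prediction and generation, arXiv:2611.13760.
5. S. E. Marzen and J. P. Crutchfield, J. Stat. Phys. **169**, 303 (2017).
6. S. Still, D. A. Sivak, A. J. Bell, and G. E. Crooks, Phys. Rev. Lett. **109**, 120604 (2012); C. Zechner, G. Seelig, M. Rullan, and M. Khammash, Proc. Natl. Acad. Sci. USA **113**, 4729 (2016); S. E. Marzen and J. P. Crutchfield, Bull. Math. Biol. **82**, 25 (2020).
7. D. Aldous and L. Shepp, Stochastic Models **3**, 467 (1987); M. Baumann and C. Linnhoff-Popien, arXiv:2611.10252.
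8. A. C. Barato and U. Seifert, Phys. Rev. Lett. **114**, 158101 (2015); N. Shiraishi, K. Funo, and K. Saito, Phys. Rev. Lett. **121**, 070601 (2018).
9. I. Di Terlizzi and M. Baiesi, J. Phys. A **52**, 02LT03 (2019); J. Zheng and Z. Lu, arXiv:2611.41900.
10. P. Brémaud, *Point Processes and Queues* (Springer, 1981).
11. S. Graf and H. Luschgy, *Foundations of Quantization for Probability Distributions* (Springer, 2000); T. Kawabata and A. Dembo, IEEE Trans. Inf. Theory **40**, 1564 (1994).
12. G. Birkhoff, Trans. Amer. Math. Soc. **85**, 219 (1957).
13. H. J. Kushner and P. Dupuis, *Numerical Methods for Stochastic Control Problems in Continuous Time* (Springer, 2001).
14. Y. Bakhtin and T. Hurth, Nonlinearity **25**, 2937 (2012).
15. A. Rényi, Acta Math. Acad. Sci. Hungar. **10**, 193 (1959).

---

# Supplementary Materials

## A. Geometry and stability of mixed states

By (H2), each $\lambda_x$ is bounded away from zero, so each $f_x$ is smooth on $\Sigma$. The total event rate lies in an interval $[\lambda_-,\lambda_+]\subset(0,\infty)$.

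Extend $v$ to an $L$-Lipschitz field on the affine hull of $\Sigma$, with $L\ge1$. Gronwall's inequality gives, for all real $t$,

$$|\phi_ty-\phi_tz|\le e^{L|t|}|y-z|,\qquad |v(\phi_ty)-v(y)|\le(e^{L|t|}-1)|v(y)|. \tag{A1}$$

Put $\tau=L^{-1}\log\frac32$. During time $\tau$, the velocity stays within $|v(y)|/2$ of its initial value $v(y)$.

A record of events on $[0,t]$ determines the product $M_t=e^{St_0}T^{x_1}e^{St_1}\cdots T^{x_k}e^{St_k}$, where the $t_i$ are the silent durations. The filter is $F_t(y)=yM_t/yM_t\mathbf 1$, and $Y_t=F_t(Y_0)$. Decomposing by the last $k$ events gives

$$\mu=\sum_{x_1,\dots,x_k}\int\mu(dy)\int dt_1\cdots dt_k\,(yM\mathbf 1)\,\delta_{yM/yM\mathbf 1},\qquad M=T^{x_1}e^{St_1}\cdots T^{x_k}e^{St_k}. \tag{A2}$$

Let $\Phi(y,z)=\mathrm{KL}(P_y\|P_z)$.

**Lemma 1.**

*(a) $\Phi$ is smooth on $\Sigma^2$, $\Phi(y,z)\asymp|y-z|^2$, and $2\Phi(y,z)=\|y-z\|_z^2+O(|y-z|^3)$.*

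*(b) There is a time $t_*$ such that, under every $P_i$, we have $\mathbb E|F_{t_*}y-F_{t_*}z|^2\le\frac14|y-z|^2$ for all $y,z\in\Sigma$.*

*(c) For $y\in\Sigma$ and $t\ge0$, we have $|v(\phi_ty)|\le Ce^{-ct}|v(y)|$. If $S$ is irreducible, then $v$ has a single zero $y_*$ in $\Sigma$, and $|v(y)|\ge c|y-y_*|$.*

*Proof.* Let $S\zeta=-\alpha\zeta$ with $\zeta>0$. For a positive column vector $\beta$, put $\operatorname{osc}\beta=\max_i(\beta_i/\zeta_i)/\min_i(\beta_i/\zeta_i)$. Multiplication by $e^{St}$ does not increase osc. Multiplication by $T^x$ increases it by at most a constant factor. By (H2), for $s\le1$ the entries of $T^xe^{Ss}$ lie between $cs^{n-1}$ and $C$. This matrix therefore sends every positive vector to one with osc at most $Cs^{1-n}$.

Let $\nu$ count the events in the unit interval that begins with the first event. One of them is followed by a silence of length $1/\nu$. Hence, for every $t$, all ratios of entries of $M_t\mathbf 1$ are at most $B=C^\nu$. Since $\nu-1$ is dominated by a Poisson variable, $B$ has all moments.

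(a) The entries of $M_t\mathbf 1$ are the likelihoods of the record under the $P_i$. Let $\bar P$ be the average of the $P_i$. By martingale convergence, the densities $\beta_i=dP_i/d\bar P$ lie in $[1/B,n]$. We may therefore differentiate

$$\Phi(y,z)=\int y\beta\,\log\frac{y\beta}{z\beta}\,d\bar P$$

under the integral any number of times. Taylor's formula gives the upper bound and the expansion, with $\|\xi\|_z^2=\int(\xi\beta)^2/(z\beta)\,d\bar P$. Pinsker's inequality and (H3) give the lower bound.

(b) Let $\gamma_t\le2$ be the $\ell^1$-diameter of the normalized rows of $M_t$. The vector $F_t(y)$ averages these rows with weights proportional to $y_i(M_t\mathbf 1)_i$. So $|F_ty-F_tz|\le CB\gamma_t|y-z|$.

Nonnegative matrices do not expand Hilbert's projective metric. A positive matrix has an image of finite diameter and contracts the metric strictly [12]. Almost surely, infinitely many factors $T^xe^S$ occur, so $\gamma_t\to0$. Dominated convergence gives (b).

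(c) In the chart $y\mapsto y/y\zeta$, the flow is linear with generator $S+\alpha I$. This matrix is diagonally similar to a Markov generator. Its zero eigenvalue is thus semisimple, and its other eigenvalues have negative real part. Velocities lie in its row space, on which the flow decays exponentially. Integrating gives $|y-\lim_t\phi_ty|\le C|v(y)|$. For irreducible $S$ the limit does not depend on $y$. ∎

We will also use the following stability property. If $\mathbb E|U-Y|^2\le C\epsilon^2$, then

$$\mathrm H[[U]_\epsilon]=\mathrm H[[Y]_\epsilon]+O(1),\qquad \mathbb E\log\Big(1+\frac{|v(U)|}\epsilon\Big)=\mathbb E\log\Big(1+\frac{|v(Y)|}\epsilon\Big)+O(1). \tag{A3}$$

The first holds because the difference of the cube indices has bounded second moment, and hence bounded entropy. The second holds because the integrands differ by at most $\log(1+L|U-Y|/\epsilon)$. Changing $\epsilon$ by a constant factor also changes both quantities by $O(1)$.

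## B. Balance equations for a sensor

Condition on the past events, the sensor's past, and the hidden state at time $-t$. Because there is no feedback, the conditional law of the present hidden state is the filter started from that hidden state. By Lemma 1(b), it tends to $Y_0$ as $t\to\infty$ along multiples of $t_*$. So the sensor's past adds nothing to the past events. It follows that $(Y,R)$ is a stationary Markov process and that $d(R)=\mathbb E\,\Phi(Y,Z)$.

Discard states with $p_r=0$, and give state $r$ the *label* $z_r=\mathbb E[Y\mid R=r]$. A *move* $e$ into state $s$ has a target $z_e=z_s$, an origin $u_e$, and a flux $J_e$. There are two kinds:

- A spontaneous move from $r$ has $u_e=z_r$ and $J_e=p_rk_{rs}$.
- A move from $r$ on event $x$ has $u_e=f_x(z_r)$ and $J_e=p_r\lambda_x(z_r)W^x_{rs}$.

Define the *energy* $\mathcal E=\sum_eJ_e|z_e-u_e|^2$.

The vector $p_sz_s$ lists the joint stationary probabilities of $s$ and the hidden states. So

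$$p_sz_sS-p_sz_s\sum_rk_{sr}+\sum_{e\text{ into }s}J_eu_e=0 .$$

Sum the coordinates of this equation, multiply the result by $z_s$, and subtract. This gives

$$p_s\,v(z_s)=\sum_{e\text{ into }s}J_e\,(z_s-u_e). \tag{B1}$$

Let $g\ge0$ have a Lipschitz gradient on $\Sigma$. Stationarity of $g(Z)$ reads

$$\sum_eJ_e\,[g(u_e)-g(z_e)]=\mathbb E\sum_x\lambda_x(Z)\,[g(f_xZ)-g(Z)]\ \ge\ -\lambda_+\mathbb E\,g(Z).$$

By (B1), $\mathbb E[v(Z)\cdot\nabla g(Z)]=\sum_eJ_e\nabla g(z_e)\cdot(z_e-u_e)$. Taylor's formula now yields

$$\mathbb E\,[v(Z)\cdot\nabla g(Z)]\le\lambda_+\mathbb E\,g(Z)+\tfrac12\operatorname{Lip}(\nabla g)\,\mathcal E. \tag{B2}$$

**Lemma 2.** *Every sensor satisfies*

$$\Delta(R)=\sum_eJ_e\,\Phi(u_e,z_e), \tag{B3}$$

*and $d(R)\asymp\mathbb E|Y-Z|^2\asymp\Delta(R)\asymp\mathcal E$.*

*Proof.* The chain rule for relative entropy and the likelihood formula for point processes [10] give, under $P_y$,

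$$\Phi(y,z)=\mathbb E\int_0^t\kappa(F_sy,F_sz)\,ds+\mathbb E\,\Phi(F_ty,F_tz).$$

Differentiating at $t=0$ gives

$$-\kappa(y,z)=v(y)\cdot\nabla_1\Phi+v(z)\cdot\nabla_2\Phi+\sum_x\lambda_x(y)\,[\Phi(f_xy,f_xz)-\Phi(y,z)].$$

Assign arbitrary points $b_r\in\Sigma$ to the states. The generator of $(Y,R)$ applied to $\Phi(Y,b_R)$ has mean zero. Subtracting the last display from it, we obtain

$$\begin{aligned}\mathbb E\,\kappa(Y,b_R)=\mathbb E\Big\{&\sum_sk_{Rs}\,[\Phi(Y,b_s)-\Phi(Y,b_R)]-v(b_R)\cdot\nabla_2\Phi(Y,b_R)\\&+\sum_{x,s}\lambda_x(Y)\,W^x_{Rs}\,[\Phi(f_xY,b_s)-\Phi(f_xY,f_xb_R)]\Big\}.\end{aligned} \tag{B4}$$

The difference $\Phi(y,b)-\Phi(y,b')$ is linear in $y$. So the expression in braces is linear in $Y$, and $Y$ may be replaced by $Z$. Taking $b_r=z_r$ gives (B3).

By Lemma 1(a), $\Delta\asymp\mathcal E$ and $d\asymp\mathbb E|Y-Z|^2$. Also $\Delta\le C\,\mathbb E|Y-Z|^2$, because $\kappa(y,z)\le C|y-z|^2$.

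For the reverse inequality, let the sensor run from $R_0$ on events that it generates itself at rates $\lambda_x(z_{R_t})$. Given the past and $R_0$, the divergence of the true joint law on $[0,t]$ from this law has mean $t\Delta$. Keeping only the events can only lower the divergence. Among predictions that depend only on $R_0$, the mean divergence is least for $P_Z$. Hence

$$\mathbb E\,\mathrm{KL}\big(P_Y|_{[0,t]}\,\big\|\,P_Z|_{[0,t]}\big)\le t\Delta.$$

By (H3), the restrictions $P_i|_{[0,t]}$ are linearly independent for some fixed $t$. Pinsker's inequality gives $\mathbb E|Y-Z|^2\le C\Delta$. ∎

## C. Lower bounds

The next lemma says that a good sensor rarely occupies any set of states that is too sparse to follow the flow.

**Lemma 3.** *Let $\rho>0$ be 1-Lipschitz on $\Sigma$, and let $K\ge L$. Suppose that a set $A$ of states satisfies*

$$\#\{s\in A:|z_s-z_r|\le\rho(z_r)/4\}\le\frac{|v(z_r)|}{K\rho(z_r)}\qquad\text{for every }r\in A .$$

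*Then*

$$\mathbb E[\rho(Z)^2;\,R\in A]\le CK^{-1/2}\big(\mathcal E+\mathbb E\rho(Z)^2\big).$$

*Proof.* Go through the labels of $A$ in decreasing order of $\rho$. Select a label as a center $c_j$ if it lies in none of the earlier closed balls $B_i=B(c_i,\rho_i/4)$, where $\rho_i=\rho(c_i)$. The balls $B_j$ cover the labels of $A$.

On the doubled ball $2B_j$ we have $\rho_j/2\le\rho\le3\rho_j/2$. Also $|c_i-c_j|>\max(\rho_i,\rho_j)/4$. A volume comparison shows that the doubled balls have bounded overlap.

Put $V_j=|v(c_j)|$ and $\hat v_j=v(c_j)/V_j$. The count in the hypothesis is at least one, so $V_j\ge K\rho_j$. On $2B_j$ we therefore have $v\cdot\hat v_j\ge V_j/2$ and $|v|\le2V_j$.

Let $D_j=\{\hat v_j\cdot z_s:s\in A,\ z_s\in B_j\}$, and define

$$w_j=\frac{\sqrt K\rho_j^2}{V_j}\le\rho_j,\qquad\psi_j(t)=\int_{-\infty}^t\Big(1-\frac{\operatorname{dist}(t',D_j)}{w_j}\Big)_+dt' .$$

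The derivative $\psi_j'$ lies in $[0,1]$, equals 1 on $D_j$, and is $w_j^{-1}$-Lipschitz. By sparseness, $0\le\psi_j\le w_j|D_j|\le\rho_j/\sqrt K$.

Let $0\le\chi_j\le1$ be a smooth cutoff that equals 1 on $B_j$ and vanishes outside $2B_j$. Choose it with first derivatives $O(\rho_j^{-1})$ and second derivatives $O(\rho_j^{-2})$. Set

$$g(y)=\sum_j\frac{\rho_j^2}{V_j}\,\chi_j(y)\,\psi_j(\hat v_j\cdot y).$$

The product rule and bounded overlap give three estimates:

$$0\le g\le CK^{-3/2}\rho^2,\qquad \operatorname{Lip}(\nabla g)\le C\max_j\frac{\rho_j^2}{V_jw_j}=CK^{-1/2},$$

$$v(z_r)\cdot\nabla g(z_r)\ge\big(c\,\mathbf 1_A(r)-CK^{-1/2}\big)\rho(z_r)^2 .$$

In the last one, the terms containing $\psi_j'$ are all nonnegative and supply $c\,\mathbf 1_A$. The terms containing $\nabla\chi_j$ supply the error. Substituting into (B2) proves the lemma. ∎

Now fix a sensor with $N$ states and distortion at most $d=\epsilon^2$. By Lemma 2, both $\mathcal E$ and $\mathbb E|Y-Z|^2$ are at most $Cd$.

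**Lower bound in Theorem 1.** Let $Q_r$ be the probability that $Z$ falls in the grid cube of $z_r$, and put

$$\Xi_r=\frac{p_r}{Q_r}\Big(1+\frac{|v(z_r)|}\epsilon\Big).$$

Then

$$\mathrm H[R]=\mathrm H[[Z]_\epsilon]+\mathbb E\log(1+|v(Z)|/\epsilon)-\mathbb E\log\Xi_R .$$

By (A3), it suffices to prove $\mathbb E\log\Xi_R\le C$.

For $t\ge2$ let $A=\{r:\Xi_r\ge t\}$. If $r\in A$, then $|v(z_r)|\ge\epsilon$. Every $s\in A$ with $|z_s-z_r|\le\epsilon/4$ then has $p_s/Q_s\ge ct\epsilon/|v(z_r)|$. These labels lie in boundedly many cubes, so there are at most $C|v(z_r)|/(t\epsilon)$ such states.

For large $t$, apply Lemma 3 with $\rho\equiv\epsilon$ and $K=t/C$. It gives $\Pr(\Xi_R\ge t)\le Ct^{-1/2}$, and so $\mathbb E\log\Xi_R\le C$. ∎

**Lower bound in Theorem 2.** Let $K$ be a large constant. For each state $r$, let $\ell_r$ be the least $\ell\ge\epsilon$ such that the closed ball $B(z_r,\ell)$ holds the labels of at least $|v(z_r)|/(4K\ell)$ states. Define

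$$\rho(y)=\min_r\,(|y-z_r|+\ell_r),\qquad A=\{r:\rho(z_r)\ge4\epsilon\}.$$

The function $\rho$ is 1-Lipschitz. For $r\in A$ we have $\epsilon\le\rho(z_r)/4<\ell_r$, so $A$ satisfies the hypothesis of Lemma 3. Hence

$$\mathbb E\rho(Z)^2\le16d+CK^{-1/2}\big(\mathcal E+\mathbb E\rho(Z)^2\big).$$

Fix $K$ large enough to absorb the last term. Then $\mathbb E\rho(Z)^2\le Cd$, and so $\int\rho^2d\mu\le Cd$.

It remains to bound the integral in the definition of $\Gamma$. From the balls $B(z_r,\ell_r)$, select disjoint balls $B(a_j,\ell_j)$ greedily, in increasing order of radius. There are at most $N$ of them, and $\sum_j|v(a_j)|/\ell_j\le4KN$. Each original ball meets a selected ball of no larger radius. So for each $y$ there is a $j$ with $|y-a_j|+\ell_j\le3\rho(y)$. We split $\Sigma$ into two regions.

- Where $|v(y)|>6L\rho(y)$, we have $|v(y)|\le2|v(a_j)|$. The integrand is at most $C|v(a_j)|(|y-a_j|+\ell_j)^{-m-1}$. This region contributes at most $C\sum_j|v(a_j)|/\ell_j\le CN$.
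- Elsewhere the integrand is at most $C\rho^{-m}\le C(|y-a_j|+\epsilon)^{-m}$. This region contributes at most $CN\log(1/d)$.

Replacing $\rho$ by $\theta\rho$ shows that $\Gamma(\theta^2d)\le\theta^{-n}\Gamma(d)$ for $\theta\le1$. Hence $\Gamma(d)\le C\,\Gamma(Cd)\le CN\log(1/d)$.

Suppose now that $S$ is irreducible. On the second region, Lemma 1(c) gives $\rho\ge c(|y-y_*|+\epsilon)$, so that region contributes only $C\log(1/d)$. If $Y$ is not constant, then $\Pr(v(Y)\ne0)>0$. The lower bound in Theorem 1 then makes $N\ge e^{\mathrm H[R]}$ grow as a power of $1/d$. The logarithm is absorbed, and $\Gamma(d)\le CN$. ∎

## D. Upper bounds

Our sensors approximate the flow by a locally consistent Markov chain, in the spirit of Ref. [13]. Each state has a *position* $b_r\in\Sigma$, and event $x$ sends $r$ to a definite state $s(r,x)$. Define

$$\operatorname{err}(r)=\Big|\sum_sk_{rs}(b_s-b_r)-v(b_r)\Big|^2+\sum_sk_{rs}|b_s-b_r|^2+\sum_x|b_{s(r,x)}-f_xb_r|^2 .$$

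The three terms are the squared drift error, the variance rate, and the squared rounding error.

**Lemma 4.** *In any stationary state, $\mathbb E|Y-Z|^2\le\mathbb E|Y-b_R|^2\le C\,\mathbb E\operatorname{err}(R)$.*

*Proof.* The first inequality holds because $Z$ is a conditional mean.

Put $\xi_t=F_t(b_{R_0})-b_{R_t}$, so that $\xi_0=0$. The maps $v$ and $f_x$ are Lipschitz and the event rates are bounded. Dynkin's formula therefore gives

$$\frac d{dt}\mathbb E|\xi_t|^2\le C\,\mathbb E|\xi_t|^2+C\,\mathbb E\operatorname{err}(R).$$

Thus $\mathbb E|\xi_{t_*}|^2\le C\,\mathbb E\operatorname{err}(R)$. By stationarity and Lemma 1(b),

$$\|Y-b_R\|_{L^2}\le\tfrac12\|Y-b_R\|_{L^2}+\|\xi_{t_*}\|_{L^2}.\qquad∎$$

**Tracks.** The *track of level $\ell$* from $b_0\in\Sigma$ is the following chain of states. While $|v(b_i)|>\ell$, put

$$h_i=\tau\ell^2/|v(b_i)|^2,\qquad b_{i+1}=\phi_{h_i}b_i,$$

and let state $i$ move to state $i+1$ at rate $1/h_i$. The first state with $|v(b_i)|\le\ell$ has no spontaneous exit. The *track time* of state $i$ is $h_0+\dots+h_{i-1}$.

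By (A1), steps and drift errors are at most $C\ell$, and variance rates are at most $C\ell^2$. By Lemma 1(c), every point $\phi_tb_0$ with $t\geq0$ is within $C\ell$ of the last state whose track time is at most $t$. The number of steps is

$$\sum_i\frac{h_i|v(b_i)|^2}{\tau\ell^2}\le\frac4{\tau\ell^2}\int_0^\infty|v(\phi_tb_0)|^2dt\le\frac{C|v(b_0)|^2}{\ell^2}. \tag{D1}$$

**Upper bound in Theorem 2.** Take a function admissible for $\Gamma(d)$ and multiply it by a small constant $\theta$. The result $\rho$ is $\theta$-Lipschitz, is at most 3, and has $\int\rho^2d\mu\le\theta^2d$. Its integral in the definition of $\Gamma$ grows by at most a factor $\theta^{-n}$. The constants below do not depend on $\theta$.

Define

$$\bar\rho(y)^2=\frac1\tau\int_0^\tau\rho(\phi_ty)^2\,dt .$$

The function $\bar\rho$ is $2\theta$-Lipschitz. By (A2) with $k=1$,

$$\sum_x\mathbb E\,\bar\rho(f_xY)^2\le C\theta^2d. \tag{D2}$$

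*Construction.* For each integer power of two $\ell$, let $\Sigma_\ell=\{\ell/2<\bar\rho\le\ell\}$. Finitely many of these sets are nonempty. The *tube* $U(a)$ of $a\in\Sigma_\ell$ is the open $\ell$-neighborhood in $\Sigma$ of $\{\phi_ta:0\le t\le\tau\}$. Choose a maximal family of *anchors* $a\in\Sigma_\ell$ with disjoint tubes. By maximality and (A1), every $y\in\Sigma_\ell$ is within $3\ell$ of $\phi_ua$ for some anchor $a$ and some $|u|\le\tau$.

For each anchor, let $u_a$ be the least $u\in[-\tau,0]$ with $\operatorname{dist}(\phi_ua,\Sigma)\le3\ell$. Let $a'$ be the point of $\Sigma$ nearest to $\phi_{u_a}a$. Lay a track of level $\ell$ from $a'$. Every $y\in\Sigma_\ell$ is then within $C\ell$ of a level-$\ell$ state with track time at most $2\tau$. On event $x$, send $r$ to such a state for $y=f_xb_r$.

*Distortion.* Write $\ell(r)$ for the level of state $r$. The level changes only at events, so stationarity gives

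$$\lambda_-\,\mathbb E\,\ell(R)^2\le\lambda_+\sum_x\mathbb E\,\ell(s(R,x))^2 .$$

Also $\ell(s(r,x))\le2\bar\rho(f_xb_r)$. With (D2), it follows that

$$\mathbb E\operatorname{err}(R)\le C\sum_x\mathbb E\,\bar\rho(f_xb_R)^2\le C\theta^2d+C\theta^2\,\mathbb E|Y-b_R|^2 .$$

For a small fixed $\theta$, Lemma 4 gives $\mathbb E|Y-b_R|^2\le C\theta^2d$, and the distortion is at most $d$.

*Count.* By (D1) and (A1), the track of anchor $a$ has at most $C(1+|v(a)|/\ell)^2$ states.

Since $\bar\rho(a)\le\ell$, we have $\rho(\phi_ta)\le2\ell$ for at least three quarters of the times $t\in[0,\tau]$. During $[0,\tau]$ the orbit advances in the direction of $v(a)$ at speed at least $|v(a)|/2$. Those times therefore supply at least $c(1+|v(a)|/\ell)$ points that are $2\ell$-separated. Hence

$$\operatorname{vol}\big(U(a)\cap\{\rho\le3\ell\}\big)\ge c\,\ell^m(1+|v(a)|/\ell). \tag{D3}$$

On $U(a)$ we also have $1+|v|/\ell\ge c(1+|v(a)|/\ell)$. The tubes of one level are disjoint, so the number of level-$\ell$ states is at most

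$$C\int_{\rho\le3\ell}\Big(1+\frac{|v|}\ell\Big)\frac{dy}{\ell^m}.$$

Summing the geometric series over $\ell\ge\rho(y)/3$ gives $N(d)\le C\,\Gamma(d)$.

For the last assertion of Theorem 2, take $\rho=\epsilon+\operatorname{dist}(\cdot,\operatorname{supp}\mu)$. Let $c_j$ be the centers of the $\mathcal N_\epsilon$ cubes that meet the support. The integrand of $\Gamma$ is at most $C\sum_j(\epsilon+|y-c_j|)^{-m-1}$, whose integral is at most $C\mathcal N_\epsilon/\epsilon$. ∎

**Upper bound in Theorem 1.** Use the same sensor with $\rho\equiv\theta\epsilon$, so that there is a single level $\ell\asymp\epsilon$.

The track time $t(R)$ grows at mean rate at most 1, and each event resets it to at most $2\tau$. By stationarity, $\lambda_-\mathbb E\,t(R)\le1+2\tau\lambda_+$. The integer $I=\lfloor t(R)/\tau\rfloor$ thus has bounded mean and bounded entropy.

We count the states that have $I=i$ and a position in the grid cube of a given $y\in\Sigma$.

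First consider one track. By (A1), the track times of these states span at most $C\ell/(\ell+|v(y)|)$. Each nonterminal one has a time step of at least $c\ell^2/(\ell+|v(y)|)^2$. So one track contributes at most $C(1+|v(y)|/\ell)$ states.

Next we count tracks. Flow backward for time $i\tau$. For the anchor $a$ of each contributing track, some point $\phi_ua$ with $|u|\le\tau$ lies within $C(3/2)^i\ell$ of $\phi_{-i\tau}y$. Cover that ball by $C(3/2)^{mi}$ balls $B(y',\ell)$.

If $\phi_ua\in B(y',\ell)$, then $U(a)$ lies within $C\ell$ of $\{\phi_ty':|t|\le2\tau\}$. That neighborhood has volume at most $C\ell^m(1+|v(y')|/\ell)$. By (D3) and (A1), $U(a)$ has volume at least $c\ell^m(1+|v(y')|/\ell)$. The tubes are disjoint, so each small ball accounts for boundedly many tracks.

The total count is at most $C(3/2)^{mi}(1+|v(y)|/\ell)$. Consequently,

$$\mathrm H[R]\le\mathrm H[[b_R]_\epsilon]+\mathrm H[I]+C\,\mathbb EI+\mathbb E\log(1+|v(b_R)|/\ell)+C .$$

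Equation (A3) gives the first formula of Theorem 1. The second follows by dominated convergence. ∎

## E. Exact constants

**Lower bounds in Theorem 3.** Write $\Phi_e=\Phi(u_e,z_e)$. By Lemma 1(a),

$$\|z_e-u_e\|_{z_e}\le\sqrt{2\Phi_e}+C\Phi_e. \tag{E1}$$

(a) Take Fisher norms in (B1) and sum over $s$. Event moves have total flux at most $\lambda_+$. So (E1), (B3), and the Cauchy–Schwarz inequality give

$$\mathbb E\|v(Z)\|_Z\le\sqrt{2\mathcal K\Delta}+\sqrt{2\lambda_+\Delta}+C\Delta .$$

By Lemma 2, the left side is $V+O(\sqrt\Delta)$.

(b) Fix $\eta>0$ and put $\omega_y(\xi)=\langle v(y),\xi\rangle_y/\max(\|v(y)\|_y,\eta)$. This form has Fisher norm at most 1, is $C/\eta$-Lipschitz in $y$, and satisfies $\omega_y(v(y))\ge\|v(y)\|_y-\eta$.

Let $\Omega_{rs}=\frac12(\omega_{z_r}+\omega_{z_s})(z_s-z_r)$, which is antisymmetric in $r$ and $s$. Apply $\omega_{z_s}$ to (B1) and sum over $s$:

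$$V-\eta\le\sum_{r<s}(J_{rs}-J_{sr})\,\Omega_{rs}+O(\sqrt\Delta+\Delta/\eta).$$

The bound (E1) also holds for $|\Omega_{rs}|$, with $\Phi_e$ replaced by the smaller of $\Phi(z_r,z_s)$ and $\Phi(z_s,z_r)$. As in Ref. [8], we use

$$\sum_{r<s}\frac{(J_{rs}-J_{sr})^2}{J_{rs}+J_{sr}}\le\frac\sigma2 .$$

Cauchy–Schwarz and (B3) then bound the sum involving $\Omega$ by $\sqrt{\sigma\Delta}+C\Delta$. Let $\Delta\to0$, and then let $\eta\to0$.

(c) Now $\Sigma$ is an interval. The flow crosses each $y\ne y_*$ in only one direction. By stationarity, for almost every $y$, the rate $j(y)$ is the absolute net rate at which events carry $Y$ across $y$. In particular $j\le\lambda_+$.

Let $\hat j(y)$ be the total flux of spontaneous moves that cross $y$. By stationarity, it is at least the absolute net rate at which events carry $Z$ across $y$. By Lemma 2, the flux measure of the labels before and after an event converges weakly to that of $(Y,f_xY)$ as $\Delta\to0$. Hence $\liminf\hat j\ge j$ almost everywhere.

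Let $\Lambda(y)$ be the Fisher length of the gap between consecutive labels that contains $y$. By Lemma 1(a), a spontaneous move of Fisher length $l$ has

$$2\Phi_e\ge\frac{l^2}{1+Cl}\ge\int_{\text{move}}\frac{ds}{C+1/\Lambda}.$$

Over the hull of the $N$ labels, $\int(C+1/\Lambda)\,ds\le N+C$. By (B3) and Cauchy–Schwarz,

$$2\Delta\,(N+C)\ge\Big(\int\hat j^{1/2}\,ds\Big)^2 .$$

Fatou's lemma completes the lower bound. ∎

**Upper bounds in Theorem 3.** Consider sensors as in Appendix D, with a parameter $\delta\to0$. Suppose that steps and variance rates are $O(\delta)$, and that drift and rounding errors are $O(\delta^{3/4})$. Lemma 4 gives $\mathbb E|Y-b_R|^2=O(\delta)$.

We have $|\nabla_2\Phi(y,z)|\le C|y-z|$. Also, $\nabla_2^2\Phi(y,z)$ differs from the Fisher form at $z$ by $O(|y-z|)$. Among forecasts based on $R$, the rates $\lambda_x(Z)$ minimize the loss. Taylor expansion of (B4) therefore yields

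$$\Delta(R)\le\mathbb E\,\kappa(Y,b_R)=\tfrac12\,\mathbb E\sum_sk_{Rs}\|b_s-b_R\|_{b_R}^2+O(\delta^{5/4}). \tag{E2}$$

(a) From each point of a $\delta$-net of $\Sigma$, lay a chain $b_{i+1}=\phi_{h_i}b_i$ with rates $1/h_i$, where now $h_i=\delta/\|v(b_i)\|_{b_i}$. End the chain when $\|v(b_i)\|_{b_i}\le\delta^{3/4}$, which happens by Lemma 1(c). Event $x$ sends $r$ to the start of the chain at the net point nearest to $f_xb_r$.

The conditions for (E2) hold. We obtain $\Delta(R)\le\frac\delta2(V+o(1))$ and $\mathcal K\le(V+o(1))/\delta$.

(c) Fix a continuous function $w>0$. Place positions along $\Sigma$, endpoints included, with Fisher spacing $(1+o(1))\,\delta w$. Each state moves to its neighbor in the direction of $v$, at the rate that makes the drift exact. Events round to the nearest position.

There are $(1+o(1))\,\delta^{-1}\int ds/w$ states. By the definition of $j$, we have $\|v(y)\|_y\,\mu(dy)=j(y)\,ds$. So (E2) gives $\Delta(R)\le\frac\delta2\big(\int wj\,ds+o(1)\big)$. Let $w$ approximate $(j+\eta)^{-1/2}$ almost everywhere, within the same positive bounds, and then let $\eta\to0$. The product $\int ds/w\cdot\int wj\,ds$ tends to $(\int\sqrt j\,ds)^2$. ∎

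## F. Typical sources

We prove the Corollary. As in the theory of randomly switched flows [14], smoothness comes from the random waiting times.

Suppose that $S$ is irreducible and every $T^x$ is invertible. Suppose also that one of them, $T$, satisfies:

1. The vectors $T^k\mathbf 1$, $k\ge0$, span $\mathbb R^n$.
2. For every $y>0$, the vectors $y$ and $yT^kST^{-k}$, $1\le k\le n^2$, span $\mathbb R^n$.

Hypotheses (H1) and (H2) are then immediate. If $\sum_iu_iP_i=0$, then by continuity $uM_t\mathbf 1=0$ for every record. So $uT^k\mathbf 1=0$ for all $k$, and $u=0$. This is (H3).

*Absolute continuity.* Put $q=n^2$ and fix $y>0$. Consider the normalization of $yTe^{St_1}\cdots Te^{St_q}$ as an analytic map of $(t_1,\dots,t_q)$. At the origin, the unnormalized vector is $yT^q$ and its partial derivatives are $yT^kST^{q-k}$. By condition 2, the normalized map has rank $m$ there, and hence almost everywhere. It therefore sends densities to absolutely continuous measures.

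In (A2), the mixed state preceding an event is almost surely positive, and all factors are invertible. So every term whose word contains $q$ consecutive factors $T$ is absolutely continuous. Almost every past contains such a run, so the mass of the other terms vanishes as $k\to\infty$. Thus $\mu$ has a density $\pi$.

*Scaling.* For every $\rho$ admissible for $\Gamma(d)$, Hölder's inequality gives

$$0<\int(\pi^n|v|^2)^{\frac1{n+2}}\,dy\le d^{\frac n{n+2}}\Big(\int|v|\,\rho^{-n}\,dy\Big)^{\frac2{n+2}} .$$

So $\Gamma(d)\ge cd^{-n/2}$, and $\rho\equiv\epsilon$ gives the reverse bound. Theorem 2 yields $N(d)\asymp d^{-n/2}$.

A compactly supported density on $\mathbb R^m$ has information dimension $m$ [15]. Its least mean-square quantization error with $N$ points is of order $N^{-2/m}$ [11]. These facts, Theorem 1, and Lemma 1 give the remaining claims.

*The two families.* Suppose that $T$ has nonzero eigenvalues $\alpha_a$ whose ratios $\alpha_a/\alpha_b$, $a\ne b$, are pairwise distinct. In an eigenbasis of $T$, the matrix $T^kST^{-k}$ has entries $(\alpha_a/\alpha_b)^kS_{ab}$. By the Vandermonde determinant, the complex span of these matrices contains each matrix unit $E_{ab}$ with $a\ne b$ and $S_{ab}\ne0$.

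For the Markov-modulated Poisson processes of the Corollary, the eigenbasis is the standard one. By irreducibility, each column $b$ of $S$ has a nonzero off-diagonal entry $S_{ab}$. The vector $yE_{ab}$ is a positive multiple of the $b$-th basis vector, which gives condition 2. Condition 1 holds because the rates are distinct.

For almost every general source, $S$ is irreducible, all $T^x$ are invertible, the eigenvalue ratios are distinct, and condition 1 holds. In particular, $\mathbf 1$ is not an eigenvector of $T$. Each eigenbasis entry $S_{ab}$ is then a nonconstant affine function of the silent rates, so almost surely none vanishes. Choose $a$ such that the $a$-th eigenbasis coordinate of $y$ is nonzero. The vectors $y$ and $yE_{ab}$, $b\ne a$, span $\mathbb C^n$. This gives condition 2. ∎
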